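# The Hardest File Decides: A Min–Max Theorem for Give-and-Take Exchange in Large Social Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $m$ users who hold subsets of a universe of $n$ files and follow the give-and-take rule: two users may pool their files only if each gains something. We ask whether delivering the whole universe is harder than delivering its hardest single file. Let $\mathrm{OPT}$ be the largest number of users who can obtain the universe, and $\mathrm{OPT}_f$ the largest number who can obtain file $f$. We first prove that $\min_f\mathrm{OPT}_f-4^n\le \mathrm{OPT}\le\min_f\mathrm{OPT}_f$ for all initial holdings, and that the error must be exponential in $n$. We then give a polynomial-time algorithm that satisfies all but $(n+1)^4$ users whenever every user holds a rarest file. Finally, suppose that users sample the files independently with probabilities $p_1\le\dots\le p_n$, and put $q_i=1-p_i$. We show that the optimal fraction of satisfied users is asymptotically
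$$\min_{1\le j\le n}\ (1-q_1\cdots q_j)\prod_{i>j}(1+q_i).$$
This holds for fixed $n$ as $m\to\infty$. If $p_n\le 1/2$, it holds in expectation to within $\epsilon$ once $m$ exceeds a polynomial in $n$, $1/p_1$ and $1/\epsilon$.

## 1 Introduction

In a social group, users download a few files from an expensive server and try to collect the rest from one another. To exclude free riders, Aggarwal, Kuri and Vaze [1] introduced the *give-and-take* criterion. Two users may exchange only if neither one's files contain the other's, and both then receive the union. A user who has everything can no longer help anyone, so the order of exchanges matters.

The objective in [1] is the total number of files held. That paper analyzes random pairing for uniformly chosen holdings, and solves the case in which every user has a unique file. Later work applied the criterion to content distribution [2] and to the strategies of individual users [3]. Closest to us, Pananjady, Bagaria and Vaze [4] maximize the number of users who obtain the whole universe, when all files are sampled with one probability $p$. For suitably chosen $p$, their TreeSplit algorithms have approximation ratios $2$, $1+\epsilon$ and $(1+z)/2+\epsilon$ when $m$ has order $\log n$, $n$ and $n^z$ respectively, where $z>1$.

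These guarantees rely on symmetry between files or on unique files. They do not explain what limits the number of satisfied users in general. One limit is evident: the universe cannot reach more users than any one file can. But different files call for different schedules, and these compete for the same partners. Does the competition cost anything? To our knowledge, this question has not been asked.

We show that the cost is bounded independently of the number of users. The statement resembles Edmonds' branching theorem [5] and the multicast theorem of network coding [6], where serving all receivers is no harder than serving the worst one. The proof is different. It rests on an algorithm, *Assemble*, which requests users holding one specified file at a time and satisfies all but $n-1$ of them.

Our contributions are the following.

- For arbitrary holdings, $0\le\min_f\mathrm{OPT}_f-\mathrm{OPT}\le4^n$ (Theorem 3.4). The difference can be $\Omega(2^{n/3})$ (Proposition 3.5).
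- If every user holds a rarest file, all but $(n+1)^4$ users can be satisfied in polynomial time (Theorem 3.6). This covers all nonempty holdings in which the files have equally many copies, however they are correlated.
- For independent sampling with unequal probabilities, the expected optimal fraction is within $\epsilon$ of the formula in the abstract once $m$ is of order $n8^n\epsilon^{-3}$. If $p_n\le1/2$, order $np_1^{-10}\epsilon^{-6}$ suffices (Theorem 3.7). For equal, fixed $p\le1/2$ and $m$ of order $n^z$ with $z>1$, this replaces the ratio $(1+z)/2+\epsilon$ of [4] by $1+o(1)$.
- Under the Zipf sampling law of Section 4, with $m$ a large enough power of $n$, almost every user who downloads anything can be satisfied if the exponent is below $1.7286\ldots$. Above this value, a constant fraction cannot (Corollary 4.1).

## 2 Preliminaries

### 2.1 Notation

1. $T=\{1,\dots,n\}$: the universe of files, with $n\ge2$.
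2. $u_1,\dots,u_m$: the users.
3. $C_i$: the current set of files of $u_i$. Its initial value is $C_i^0$.
4. A *holder* of $f$ is a user whose set contains $f$. A user is *satisfied* if its set is $T$.
5. $N_f(\mathcal S)$: the number of holders of $f$ after a schedule $\mathcal S$.
6. A *profile* is a function $\mu:2^T\to\mathbb R_{\ge0}$. The profile of a group of users counts the users with each set.

### 2.2 Problem Definition

**Definition 1 (Exchange [1]).** Users $u_i,u_j$ may exchange if $C_i\not\subseteq C_j$ and $C_j\not\subseteq C_i$. Both sets then become $C_i\cup C_j$. A *schedule* is a sequence of exchanges.

Let $\mathrm{OPT}$ be the largest number of satisfied users after any schedule, and let $\mathrm{OPT}_f=\max_{\mathcal S}N_f(\mathcal S)$. When every file has a holder, $\mathrm{OPT}$ is the objective of [4].

When no exchange remains, the sets form a chain, so exactly $\min_fN_f(\mathcal S)$ users are satisfied. Hence
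$$\mathrm{OPT}=\max_{\mathcal S}\min_fN_f(\mathcal S)\ \le\ \min_f\max_{\mathcal S}N_f(\mathcal S)=\min_f\mathrm{OPT}_f. \tag{1}$$
Our question is how far (1) is from equality.

We also extend the acquisition paradigm of [4] to files of unequal popularity.

**Definition 2 (Random Sampling).** Each user initially holds file $g$ with probability $p_g=1-q_g\in(0,1)$, independently over users and files.

## 3 The Assemble Algorithm

A *supplier* answers a request for a file $f$ by delivering a holder of $f$ who has not been delivered before, or by halting. It may schedule exchanges among undelivered users. We assume nothing about the other files of a delivered user.

Call a delivered user *waiting* if it is not satisfied. Its *level* is the smallest file that it lacks. The *Assemble* algorithm repeats the following step until the supplier halts.

- If nobody is waiting, request file $1$.
- Otherwise, take a waiting user $u$ of largest level $h$, and request file $h$. If the new user lacks some file smaller than $h$, let it exchange with $u$.

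The exchange is legal, since $u$ lacks $h$ and holds every smaller file.

**Theorem 3.1.** *For every supplier, at most $n-1$ users are waiting after each step of Assemble.*

**Proof.** We show by induction that, for each $k\le n$, at most $k-1$ waiting users have level at most $k$. This is clear after a step of the first kind.

Before a step of the second kind, at most $h-1$ users are waiting in total. After it, the new user holds $1,\dots,h$, and no level has decreased. So the count does not increase for $k\le h$. For $k>h$, it is at most $h\le k-1$. ∎

Our first supplier divides the users into groups, as Partition+TreeSplit does in [4]. Here, however, each group has to spread only one file.

Take $N$ disjoint groups of $L$ users, and keep an initially empty *stock* for each file. Answer a request for $f$ from the stock of $f$. While that stock is empty, open the next group, run a schedule there to spread $f$, and add the group's holders of $f$ to the stock. Halt if the stock is empty and no group is left. We call the resulting algorithm *Partition+Assemble*.

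**Lemma 3.2.** *If the $i$th group adds $X_i$ users to a stock, then Partition+Assemble satisfies at least $\sum_{i=1}^NX_i-(n-1)(L+1)$ users.*

**Proof.** At the end, all groups have been opened. One stock is empty and each other stock has at most $L$ users. Apply Theorem 3.1. ∎

### 3.1 Additive gap of $4^n$ for arbitrary holdings

A profile $\nu$ is *reachable* from $\mu$ if there are numbers $x_{AB}\ge0$, indexed by unordered pairs of incomparable sets, such that
$$\nu(C)=\mu(C)+2\sum_{\{A,B\}:\,A\cup B=C}x_{AB}-\sum_Bx_{CB}\qquad\text{for all }C\subseteq T. \tag{2}$$
Every schedule gives an integer solution of (2). Reachability is transitive, and is preserved when both profiles are scaled by the same factor.

**Lemma 3.3.** *Let $\nu$ be reachable from $\mu$, and let $\emptyset\ne W\subseteq T$. A group with profile $M$ has a schedule after which the number of users holding all of $W$ is at least*
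$$\sum_{C\supseteq W}\nu(C)-4^n-2^{n-1}\sum_{A\ne\emptyset}\big\lceil(\mu(A)-M(A))^+\big\rceil .$$

**Proof.** The system (2) has $2^n$ equations, so it has a nonnegative solution with at most $2^n$ positive entries. Round each positive $x_{AB}$ up, and add two dummy users with sets $A$ and $B$. For each $A\neq\emptyset$, add $\lceil(\mu(A)-M(A))^+\rceil$ further dummies with set $A$.

With the rounded numbers and the enlarged group, the right side of (2) is at least $\nu(C)$ for every $C\neq\emptyset$. Perform the exchanges in order of increasing $|A\cup B|$. All exchanges that produce a set then precede all that consume it, so the required users are always available.

Call the dummies *tainted*, and let a user become tainted on exchanging with a tainted user. Give a tainted user with set $C$ the weight $2^{n-|C|}$. An exchange strictly enlarges both sets, so the total weight never increases. Hence at most $2^{n-1}$ users per dummy are ever tainted.

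Delete every exchange involving an already tainted user. What remains is a legal schedule on the real users, and those who were never tainted finish with the same sets as before. The bound follows, since $2\cdot2^n\cdot2^{n-1}=4^n$. ∎

**Theorem 3.4.** *For all initial holdings,*
$$\min_f\mathrm{OPT}_f-4^n\ \le\ \mathrm{OPT}\ \le\ \min_f\mathrm{OPT}_f .$$
*A schedule attaining the lower bound can be found in time $2^{O(n)}\mathrm{poly}(m)$.*

**Proof.** Let $\mu$ be the initial profile and $s=\min_f\mathrm{OPT}_f$. Apply Partition+Assemble to $N$ copies of the entire instance, using in each copy an optimal schedule for the requested file. By Lemma 3.2, at least $Ns-(n-1)(m+1)$ users are satisfied.

Divide the exchange counts by $N$. This gives a profile $\nu$, reachable from $\mu$, with
$$\nu(T)\ge s-(n-1)(m+1)/N.$$
Since $N$ is arbitrary, the linear program that maximizes $\nu(T)$ subject to (2) and $x,\nu\ge0$ has value at least $s$. Solve it, and apply Lemma 3.3 with $M=\mu$ and $W=T$. The upper bound is (1). ∎

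### 3.2 An exponential gap is unavoidable

**Proposition 3.5.** *For every $k\ge2$, there is an instance with $n=3k+2$ in which $\min_f\mathrm{OPT}_f\ge2^k$ and $\mathrm{OPT}\le2^{k/2+2}$.*

**Proof.** The files are $f$, $g$ and three sets $Z=\{z_i\}$, $Z'=\{z_i'\}$, $Y=\{y_i\}$ of size $k$. The users are:

- one with $\{f\}\cup Z'\cup Y$ and one with $\{g\}\cup Z\cup Y$;
- for each $i\le k$, one *token* with $\{z_i,z_i'\}$;
- for each $t\le k$, $k2^k$ users with $Z'\cup\{y_t\}$ and $k2^k$ users with $Z\cup\{y_t\}$.

*Single files.* Each file other than $f,g$ starts with at least $2^k$ holders. To spread $f$, let token $i$ exchange with a fresh user holding $Z'\cup\{y_1\}$. Let both then exchange with fresh users holding $Z'\cup\{y_2\}$, and so on. For each $i$, this produces $2^k$ users with $Z'\cup Y\cup\{z_i\}$.

Now, for $i=1,\dots,k$, let every holder of $f$ exchange with a separate one of these users for $i$. The number of holders doubles $k$ times. The file $g$ is symmetric.

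*The universe.* Fix a schedule. Call a user *committed* if its set contains $Z$ or $Z'$. An uncommitted user is a token that has met only uncommitted users, so its set has the form $\{z_i,z_i':i\in I\}$.

When an uncommitted user meets a committed user whose set does not contain $Z$, record the former's files from $Z$ as a member of a list $\mathcal L$. Define $\mathcal L'$ symmetrically. Each token causes at most one record in total, so we may assume $|\mathcal L|\le k/2$.

By induction over the schedule, the files from $Z$ held by a committed user form a possibly empty union of members of $\mathcal L\cup\{Z\}$. Here we use that two uncommitted users who become committed by meeting each other hold all of $Z\cup Z'$.

A holder of $f$ also holds $Z'\cup Y$, so each of its exchanges brings $g$ or a new file from $Z$. Thus each exchange reduces the number $d$ of members of $\mathcal L\cup\{Z,\{g\}\}$ not contained in its set. The sum of $2^d$ over the holders of $f$ therefore never increases. It starts at no more than $2^{k/2+2}$, and it bounds the number of satisfied users. ∎

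### 3.3 Loss of at most $(n+1)^4$ when every user holds a rarest file

For balanced holdings, a different supplier makes the loss polynomial. Let $c_g$ be the initial number of holders of $g$, and let $r=\min_gc_g$.

**Theorem 3.6.** *Let $d\ge0$, and suppose that every user holds some file $g$ with $c_g\le r+d$. Then a deterministic polynomial-time algorithm satisfies all but at most $(n+1)^4+nd$ users.*

The supplier gives each file a share of the population that grows on demand. Shares are kept exactly representative by letting a few users be divided fractionally. We limit their number by the standard linear-dependence argument, as in Beck and Fiala [7].

**Proof.** Put $R=\{g:c_g\le r+d\}$ and $D=n(n+1)$. Let $e_j=(1,\mathbf 1_{C_j^0})\in\mathbb R^{n+1}$ and $e=\sum_{j=1}^me_j$.

Each undelivered user is either in the *stock* of one file or *free*. A free user $u_j$ has never exchanged, and carries weights $x_{0j},x_{1j},\dots,x_{nj}\ge0$ with sum $1$. The *account* of a file $f$ consists of its stock, with weight $1$ per user, and the free users, with weights $x_{fj}$. We maintain numbers $\lambda_0,\dots,\lambda_n\ge0$ with sum $1$, and three invariants.

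- **(a)** $\sum_{j\text{ free}}x_{0j}e_j=\lambda_0e$.
- **(b)** For all $f\in T$ and $g\in R$, the weight of holders of $g$ in the account of $f$ exceeds that of holders of $f$ by at most $\lambda_fd$.
- **(c)** At most $D$ free users have $x_{0j}<1$.

Initially everyone is free, and $x_{0j}=\lambda_0=1$. On a request for $f$, use the first rule that applies.

*Rule 1: the stock of $f$ contains a holder of $f$ and a non-holder who can exchange.* Let them exchange, and deliver one of them. Two sets in the stock are replaced by one copy of their union. The number of holders of $f$ there is unchanged and no other count increases, so (b) persists.

*Rule 2: the stock of $f$ has more than $n(D+\lambda_fd)$ users.* For $g\in R$, let $Y_g$ consist of the users in this stock who hold $f$ but not $g$, or $g$ but not $f$. Since Rule 1 does not apply, either all of $Y_g$ hold $f$ or none do. In the latter case, (b) and (c) give $|Y_g|\le D+\lambda_fd$.

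Choose a user $u$ in the stock who lies in no $Y_g$ of size at most $D+\lambda_fd$. Then $u$ holds $f$. Otherwise, taking a file $g\in R$ held by $u$ would put $u$ in such a set. Deliver $u$.

If $u$ holds $g\in R$, then (b) for $g$ is unaffected. If not, then $u\in Y_g$, so $Y_g$ had at least $D+1$ members, all holding $f$. At least $D$ remain. The free users have weight at most $D$ in the account, so (b) persists.

*Rule 3: otherwise.* If $\lambda_0=0$, halt. If not, move the fraction $1/(m\lambda_0)$ of each $x_{0j}$ to $x_{fj}$, and move $1/m$ from $\lambda_0$ to $\lambda_f$. This is possible because $m\lambda_0$ is always an integer. By (a), the transferred weights contribute the vector $e/m$. Thus (a) persists, and so does (b), since $c_g-c_f\le d$ for $g\in R$.

Next consider the polytope of all weightings of the free users that leave the $n$ vectors $\sum_jx_{hj}e_j$, $h\in T$, unchanged. Besides nonnegativity, it is defined by one equation per free user and $D$ further equations. Replace $x$ by a vertex. At a vertex, at most $D$ users have more than one positive weight.

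Move each free user with $x_{hj}=1$ for some $h\in T$ into the stock of $h$. This restores (c) and preserves (a) and (b). Then process the request again.

*Counting.* The total weight of the account of $f$ increases only when Rule 3 is used for $f$. It then increases by $1$, from at most $n(D+\lambda_fd)+D$. Since $\lambda_f$ never decreases, the weight is always at most $(n+1)D+1+n\lambda_fd$.

When the supplier halts, every $x_{0j}$ is zero. The number of undelivered users then equals the total weight of the accounts, which is at most $n^2(n+1)^2+n+nd$. By Theorem 3.1, at most $n-1$ further users are unsatisfied. The total is at most $(n+1)^4+nd$.

There are at most $m$ deliveries and $m$ transfers. Each polytope has a $0/1$ constraint matrix and right sides that are multiples of $1/m$ in $[0,m]$. So the running time is polynomial. ∎

No independence between files is needed here. Suppose that users draw nonempty sets independently from any distribution in which all files are equally likely. Hoeffding's inequality then allows $d=O(\sqrt{m\log(mn)})$ with high probability as $m\to\infty$.

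### 3.4 The asymptotic optimum under Random Sampling

For $S\subsetneq T$, define
$$\kappa(S)=\Big(1-\prod_{g\notin S}q_g\Big)\prod_{g\in S}(1+q_g),\qquad V=\min_{S\subsetneq T}\kappa(S).$$
Replacing a file of $S$ by a more popular file outside $S$ increases neither factor. So, if $p_1\le\dots\le p_n$,
$$V=\min_{1\le j\le n}(1-q_1\cdots q_j)\prod_{i>j}(1+q_i). \tag{3}$$

**Theorem 3.7.** *Under Random Sampling with $p_1\le\dots\le p_n$, we always have $\mathbb E[\mathrm{OPT}]\le Vm$. There is an absolute constant $\gamma$ such that, for $0<\epsilon<1$, Partition+Assemble satisfies at least $(V-\epsilon)m$ users in expectation, provided that either*

1. *$m\ge\gamma\, n\,8^n\epsilon^{-3}$, or*
2. *$p_n\le1/2$ and $m\ge\gamma\, n\,p_1^{-10}\epsilon^{-6}$.*

*In both cases, it runs in polynomial time when the $p_i$ are rational.*

The upper bound is an analogue of Kraft's inequality for binary trees.

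**Lemma 3.8.** *For all holdings and all $S\subsetneq T$,*
$$\mathrm{OPT}\le\Phi_S:=\sum_{i:\,C_i^0\not\subseteq S}2^{|S\setminus C_i^0|}.$$
*Under Random Sampling, $\mathbb E\Phi_S=\kappa(S)m$.*

**Proof.** Give a set $C$ the weight $2^{|S\setminus C|}$ if $C\not\subseteq S$, and zero otherwise. Consider an exchange between sets $A$ and $B$. If both or neither lie in $S$, neither weight increases. If only $B$ lies in $S$, then $A$ gains a file of $S$, so $A\cup B$ has at most half the weight of $A$.

Thus the total weight never increases, and each satisfied user has weight $1$. The expectation follows from independence, since $p_g+2q_g=1+q_g$. ∎

For the lower bound, Lemma 3.2 lets us concentrate on one file $f$. A *product profile* has total mass $1$ and the following form.

- Mass $v\in(0,1)$ holds $f$. Within it, each $g\ne f$ is independently *absent* with probability $a_g$.
- Mass $1-v$ lacks $f$. Within it, each $g\ne f$ is independently *present* with probability $b_g<1$.
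- For every $g\neq f$, we have $a_g+b_g\le1$.

The sampling distribution is a product profile, with $v=p_f$, $a_g=q_g$ and $b_g=p_g$.

A *$g$-step* of size $\delta\le\min\{va_g,(1-v)b_g\}$ takes, proportionally, mass $\delta$ of the holders of $f$ who lack $g$, and mass $\delta$ of the non-holders who have $g$. Since $b_h\le1-a_h$ for every other file $h$, the two masses can be coupled so that the holder has all of the non-holder's files except $g$. Let the coupled pairs exchange. This is legal, and both sides end with the holder's set plus $g$.

The result is a reachable product profile. The mass $v$ grows by $\delta$, the products $va_g$ and $(1-v)b_g$ each fall by $\delta$, and the parameters of the other files are unchanged. In particular, $a_g$ and $b_g$ do not increase, and
$$v(1+a_g)\quad\text{and}\quad(1-v)(1-b_g)\quad\text{are unchanged.} \tag{4}$$

For $S\subseteq J\subseteq T\setminus\{f\}$, put
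$$K_J(S)=\Big(1-(1-v)\prod_{g\in J\setminus S}(1-b_g)\Big)\prod_{g\in S}(1+a_g).$$
The next proof splits at a tight set, like the Halmos–Vaughan proof of Hall's theorem [8].

**Lemma 3.9.** *If $v\le\tau\le\min_{S\subseteq J}K_J(S)$, then finitely many $g$-steps with $g\in J$ raise $v$ to exactly $\tau$.*

**Proof.** We use induction on $|J|$. If $J$ is empty, then $v=\tau$.

Otherwise, choose $g\in J$ and increase the size of a $g$-step continuously from zero. By (4), $K_J(\emptyset)$ and $K_J(J)$ stay constant. Stop as soon as one of the following holds, possibly at size zero. At that moment the hypothesis is still valid.

**(i)** $v=\tau$. We are done.

**(ii)** $a_g=0$ or $b_g=0$. Then $K_{J\setminus\{g\}}(S)$ equals $K_J(S\cup\{g\})$ or $K_J(S)$ respectively. Apply induction to $J\setminus\{g\}$.

**(iii)** $K_J(S)=\tau$ for some $S\ne\emptyset,J$. Put $P=\prod_{h\in S}(1+a_h)$ and
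$$\tau'=\tau/P=1-(1-v)\prod_{h\in J\setminus S}(1-b_h),$$
so that $v\le\tau'\le\tau$. For $S'\subseteq J\setminus S$, we have
$$K_{J\setminus S}(S')=K_J(S\cup S')/P\ge\tau'.$$
By induction, steps in $J\setminus S$ raise $v$ to $\tau'$. They do not change the parameters of files in $S$. For $S'\subseteq S$, the new value of $K_S(S')$ therefore equals the value of $K_J(S')$ before these steps, which is at least $\tau$. By induction again, steps in $S$ raise $v$ to $\tau$. ∎

**Lemma 3.10.** *Let $0<\eta<1$ and $L\ge8^n/\eta^2$. In a group of $L$ randomly sampling users, the expected number to whom $f$ can be spread is at least $(\min_{S\not\ni f}\kappa(S)-\eta)L$.*

**Proof.** Let $\pi$ be the sampling distribution. For this profile, $K_{T\setminus\{f\}}(S)=\kappa(S)\ge p_f$. By Lemma 3.9, some profile reachable from $L\pi$ has mass $L\min_{S\not\ni f}\kappa(S)$ holding $f$.

Apply Lemma 3.3 with $W=\{f\}$ to the group's profile $M$. Each $M(A)$ is binomial, so $\mathbb E|M(A)-L\pi(A)|\le\sqrt{L\pi(A)}$. By Cauchy–Schwarz, the expected loss is at most
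$$4^n+2^{n-1}\big(2^n+\sqrt{2^nL}\big)=\tfrac32\,4^n+\tfrac12\sqrt{8^nL}\le\eta L.\qquad ∎$$

To remove the exponential dependence on $n$, we compress the other files. Choose disjoint nonempty *bundles* $B\subseteq T\setminus\{f\}$, and say that a user holds $B$ if it holds at least one file of $B$. The file $f$ and the bundles form a new instance of Random Sampling, with $q_B=\prod_{g\in B}q_g$.

This projection preserves unions, and sets with incomparable projections are incomparable. So every schedule for the new instance is legal for the old one, and spreads $f$ to the same users. Write $\kappa'$ for the function $\kappa$ of the new instance.

**Lemma 3.11.** *Let $p_n\le1/2$ and $0<\eta<1$. Put $\ell=\lceil\log_{5/4}(1/p_1)\rceil$ and $k=\ell+8+\lceil\log_2(1/\eta)\rceil$. For each $f$, there are between $1$ and $k$ bundles such that $\kappa'(S)\ge V-\eta$ for every set $S$ of bundles.*

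**Proof.** Give a bundle the weight $w(B)=-\ln q_B$, and start with single files. While there are more than $k$ bundles and the two lightest have total weight at most $\ln4$, merge those two, as in Huffman coding.

Every bundle has $q_B\ge1/4$. Hence $\kappa'(S)\ge p_1(5/4)^{|S|}\ge1$ when $|S|\ge\ell$. Since $V<1$, we may assume $|S|<\ell$.

**Case (i): more than $k$ bundles remain.** All but the lightest have $q_B<1/2$. Keep $k$ of these and discard the rest. Then $\kappa'(S)\ge1-2^{-(k-\ell)}\ge1-\eta$.

**Case (ii): at most $k$ bundles remain.** Keep them all. If $S$ consists of single files, then $\kappa'(S)=\kappa(S)\ge V$.

Otherwise, $S$ contains a merged bundle $B$, and exactly $k$ bundles remain. When $B$ was formed, every other bundle had weight at least $w(B)/2$, and this remains true afterwards. At least eight bundles lie outside $S$. So the total weight $w$ outside $S$, including that of $f$, is at least $4w(B)$. By concavity,
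$$1-e^{-w-w(B)}\le\tfrac54(1-e^{-w})\le(1+q_B)(1-e^{-w}).$$
Thus $\kappa'(S\setminus\{B\})\le\kappa'(S)$. Removing the merged bundles one at a time gives $\kappa'(S)\ge V$. ∎

**Proof of Theorem 3.7.** The upper bound is Lemma 3.8. For the lower bound, put $\eta=\epsilon/3$ and assume $V>\epsilon$.

Under condition 1, take $L=\lceil8^n/\eta^2\rceil$. Under condition 2, use the bundles of Lemma 3.11 and take
$$L=\lceil8^{k+1}/\eta^2\rceil=O(p_1^{-10}\eta^{-5}),$$
where we used $\log_{5/4}8<10$. In either case, a sufficiently large $\gamma$ ensures $m\ge2nL/\eta$.

Run Partition+Assemble on $\lfloor m/L\rfloor$ groups fixed in advance. The file assigned to a group depends only on earlier groups, so it is independent of that group's holdings. Lemma 3.10, applied to the bundled instance under condition 2, gives $\mathbb EX_i\ge(V-2\eta)L$. By Lemma 3.2, the expected number of satisfied users is at least
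$$(V-2\eta)(m-L)-(n-1)(L+1)\ \ge\ (V-2\eta)m-2nL\ \ge\ (V-\epsilon)m.$$

Each group's schedule can be computed by maximizing the mass holding $f$ subject to (2), and rounding. These linear programs have at most $L$ variables $x_{AB}$, so the running time is polynomial. ∎

The value is also concentrated. Let $X$ be the number of users satisfied by the algorithm, and let $S$ attain $V$. Then $X\le\mathrm{OPT}\le\Phi_S$. The independent summands of $\Phi_S$ are at most $2^{|S|}\le L$, since $|S|<\ell$ under condition 2. So $\operatorname{Var}\Phi_S\le mL\le\epsilon m^2$. It follows that $\mathbb E|X/m-V|$ and $\mathbb E|\mathrm{OPT}/m-V|$ are at most $\epsilon+\sqrt\epsilon$.

## 4 Examples

Rank the files from most to least popular, and let $q_{(i)}$ belong to the file of rank $i$. Let $\kappa_j$ be the value of $\kappa$ on the first $j$ files. Then $\kappa_0$ is the probability that a user downloads anything, and direct expansion gives
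$$\kappa_j-\kappa_{j-1}=\Big(q_{(j)}-\prod_{i>j}q_{(i)}\Big)\prod_{i<j}(1+q_{(i)}),\qquad 1\le j<n. \tag{5}$$

For equal probabilities, (5) is nonnegative, so $V=1-q^n$. Hence, for fixed $p\le1/2$, all but $o(m)$ users can be satisfied with high probability when $n\to\infty$ and $m/n\to\infty$.

For the probabilities $(0.1,0.1,0.1,0.5)$, a fraction $0.6355$ of users download something, but $V=0.4065$. The bottleneck is the three rare files together, as the minimum in (3) occurs at $j=3$.

For a Zipf law there is a sharp threshold. Let $\alpha^*=1.7286\ldots$ solve $\zeta(\alpha^*)=2$, where $\zeta$ is the Riemann zeta function.

**Corollary 4.1.** *Let $q_{(i)}=\exp(-\beta i^{-\alpha})$, with $\alpha>0$ and $0<\beta\le\ln2$ fixed. Call a user stranded if it downloads something but is not satisfied.*

1. *If $\alpha<\alpha^*$, $n\to\infty$ and $m/n^{1+10\alpha}\to\infty$, then Partition+Assemble strands $o(m)$ users in expectation.*
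2. *If $\alpha>\alpha^*$, then for all $m$ and $n\geq2$, every algorithm strands an expected fraction of at least $e^{-\beta(\zeta(\alpha)-1)}-e^{-\beta}>0$ of the users.*

**Proof.** If $\alpha<\alpha^*$, choose $t$ with $\sum_{i=2}^ti^{-\alpha}\ge1$. For $j\le n/t$,
$$\sum_{i=j+1}^ni^{-\alpha}\ge\sum_{i=2}^t(ij)^{-\alpha}\ge j^{-\alpha},$$
so (5) is nonnegative. The smallest sampling probability is $p_1=\Theta(n^{-\alpha})$. For $j>n/t$ and large $n$, we therefore have $\kappa_j\ge p_1(3/2)^{n/t}\ge1$. Thus $V=\kappa_0$, and condition 2 of Theorem 3.7 holds with $\epsilon\to0$.

If $\alpha>\alpha^*$, the expected stranded fraction is at least $\kappa_0-\kappa_1$ by Lemma 3.8. The claimed bound follows from (5). ∎

## 5 Conclusions and Future Work

Up to an error that depends only on the number of files, give-and-take exchange can deliver the universe to as many users as it can deliver the hardest file. The reduction to one file also gave a polynomial loss for balanced holdings, and the asymptotic optimum for independently sampled files of unequal popularity.

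Two questions remain open. The worst-case gap in (1) lies between $\Omega(2^{n/3})$ and $4^n$, and we do not know its growth rate. Also, Theorem 3.6 says nothing when $m\le(n+1)^4$. If every user holds a rarest file, can all but at most one user always be satisfied? When the rarest files have one copy each, the Polygon algorithm of [1] shows that they can.

## References

[1] S. Aggarwal, J. Kuri and R. Vaze, "Social optimum in social groups with give-and-take criterion," arXiv:1308.1911, 2013.

[2] S. Aggarwal, J. Kuri and C. Saha, "Give-and-take based peer-to-peer content distribution networks," *Sādhanā*, 39(4):843–858, 2014.

[3] S. Aggarwal and J. Kuri, "Strategies for utility maximization in social groups with preferential exploration," arXiv:1409.3225, 2014.

[4] A. Pananjady, V. K. Bagaria and R. Vaze, "Maximizing utility among selfish users in social groups," arXiv:1309.7935, 2013.

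[5] J. Edmonds, "Edge-disjoint branchings," in *Combinatorial Algorithms* (R. Rustin, ed.), pp. 91–96, 1973.

[6] R. Ahlswede, N. Cai, S.-Y. R. Li and R. W. Yeung, "Network information flow," *IEEE Transactions on Information Theory*, 46(4):1204–1216, 2000.

[7] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Applied Mathematics*, 3(1):1–8, 1981.

[8] P. R. Halmos and H. E. Vaughan, "The marriage problem," *American Journal of Mathematics*, 72(1):214–215, 1950.
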